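\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\FI}{D_{\mathrm{FI}}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Blade}{\texttt{Blade}}
\newcommand{\esc}{\epsilon_{\mathrm{score}}}
\newcommand{\emo}{\epsilon_{\mathrm{model}}}
\newcommand{\lmed}{\lambda_{\mathrm{med}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
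\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\texttt{Blade} with Small Ensembles: Derivative-free Bayesian Inversion
with a Dimension-free Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Blade{} samples the posterior of an inverse problem by combining a diffusion
prior with a derivative-free ensemble of $J$ particles. Its known guarantee
concerns infinitely many particles and scales inversely with the smallest
nonzero eigenvalue of their covariance. In practice $J$ is far below the
dimension $n$. We prove a convergence bound for the finite-particle dynamics,
with each likelihood step started from a noised ensemble, for all $J\ge8$ and
all $n$. It measures Fisher divergence from the split Gibbs target and assumes
no lower bound on the covariance. It requires a smooth Lipschitz
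log-likelihood, a small coupling parameter, and a prior that is smooth along
the likelihood gradients. As the coupling vanishes, the error due to the finite
ensemble is controlled by the \emph{median} eigenvalue of the ensemble
covariance. It is therefore $O(1/J)$ in any dimension when the total variance
is bounded, and a Gaussian example shows that this term cannot be improved.
Under a log-Sobolev inequality we also bound the KL divergence of the last
iterate.
\end{abstract}

\section{Introduction}

In many inverse problems the forward model is a simulator that can be run but
not differentiated. One observes
\begin{equation}
  y=\cG(x^*)+\text{noise},\qquad x^*\in\RR^n,
\end{equation}
and wants samples from $p(x\mid y)\propto e^{-f(x)-g(x)}$. Here $p=e^{-g}$ is
the prior and $f(x)=\varphi(\cG(x)-y)$ is the data misfit. Gaussian noise
corresponds to $\varphi(r)=|r|^2/2\sigma_y^2$.

Zheng et al.~\cite{blade} proposed \Blade{} for this task. It alternates a
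likelihood step of duration $t^\dagger$, in which an ensemble estimates the
derivative of $\cG$, with a denoising step of duration $t^*$. Their main
result \cite[Theorem~3.4]{blade} compares the large-particle limit
$\tilde\mu_t$ with a reference process $\mu_t$ that has exact derivatives and
scores. After $K$ iterations, with $T_K=K(t^\dagger+t^*)$,
\begin{equation}\label{eq:old}
 \frac1{T_K}\int_0^{T_K}\FI(\mu_t\|\tilde\mu_t)\,\df t
 \le\frac{4}{\min(\lambda^*,\delta)}
 \left[\frac{\KL(\pi^X\|\tilde\mu_0)}{T_K}
 +\frac{t^\dagger\emo+t^*\esc}{t^\dagger+t^*}\right].
\end{equation}
In this bound $\pi^X$ is the target, $\lambda^*$ is an assumed lower bound on
the nonzero eigenvalues of the particle covariance $C_t$, and $\delta$ is a
lower bound on the diffusion coefficient. A further assumption concerns the
null space of $C_t$.

Eq.~\eqref{eq:old} does not reach the regime in which \Blade{} is used. It has
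no dependence on $J$, whereas the Navier--Stokes experiments of \cite{blade}
take $J=512$ and $n=16384$. Even with infinitely many particles, a full-rank
covariance has $1/\lambda^*\ge n/\tr C_t$, so the bound deteriorates when the
grid is refined. Finally, the reference process restarts its likelihood step
and stops it at a finite time, so it need not stay at the target. Ergodic
theory for ensemble Langevin dynamics cannot supply a guarantee for $J\le n$,
because those dynamics are then not ergodic \cite[Remark~12]{aldi}.

This paper makes three contributions.
\begin{itemize}[leftmargin=1.5em,itemsep=0.1em]
\item We prove an $O(1/K)$ Fisher divergence bound for a finite ensemble,
relative to the target, without $\lambda^*$, $\delta$ or the null-space
assumption (Theorem~\ref{thm:main}). The number of particles it requires does
not depend on $n$.
\item Under a log-Sobolev inequality we bound the KL divergence of the last
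iterate. The ensemble error is then expressed through the spectrum of the
target covariance (Theorem~\ref{thm:last}).
\item We show that the errors due to the finite ensemble, the finite horizon
and the gradient surrogate are each attained up to a constant
(Proposition~\ref{prop:lower}).
\end{itemize}

\section{Background}

\textbf{Diffusion Models.}
Write $p_v=p*\cN(0,vI)$. A diffusion model provides an approximation
$s_\theta(\cdot,v)$ of $\nabla\log p_v$. We use the noise variance as the
clock; other schedules \cite{edm} are time changes of this one. Started from
$x_0=z$, the reverse diffusion
\begin{equation}\label{eq:reverse}
 \df x_u=\nabla\log p_{\rho^2-u}(x_u)\,\df u+\df w_u,\qquad 0\le u\le\rho^2,
\end{equation}
ends at a draw from the density proportional to $p(x)e^{-|x-z|^2/2\rho^2}$.

\textbf{Split Gibbs Sampling.}
For a coupling parameter $\rho>0$, the split Gibbs sampler \cite{vono}
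alternates between the two conditionals of the probability density
\[
 \pi^{XZ}(x,z)\propto\exp\bigl(-f(z)-g(x)-|x-z|^2/2\rho^2\bigr).
\]
Its marginal $\pi^X$ approaches the posterior as $\rho\to0$. If
Eq.~\eqref{eq:reverse} starts from $\pi^Z$, its law at time $u$ is
\begin{equation}\label{eq:piu}
 \pi_u\propto p_{\rho^2-u}\,h_u,\qquad h_u=e^{-f}*\cN(0,uI).
\end{equation}
Indeed, the path read backward is a Brownian motion started from $p$ and
reweighted by $e^{-f}$ at its endpoint. In particular $\pi_0=\pi^Z$ and
$\pi_{\rho^2}=\pi^X$.

\textbf{Diffusion-based Split Gibbs Sampling.}
Wu et al.~\cite{pnpdm} bound a time-averaged Fisher divergence when the
likelihood step is exact, following the entropy method of
\cite{vw,bala,sun}. Eq.~\eqref{eq:old} extends their argument. Xu and
Chi~\cite{xuchi} study robustness in total variation. Recent Fisher divergence
bounds cover the proximal sampler \cite{cw} and a finite-difference Langevin
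sampler with a diffusion prior \cite{sahin}. Apart from Eq.~\eqref{eq:old},
these results concern a single chain.

\textbf{Ensemble Kalman Methods.}
Covariance-preconditioned Langevin dynamics and its derivative-free form appear
in \cite{eks}, and the finite-particle correction in \cite{nr,aldi}. Geometric
ergodicity is known for $J\ge n+3$ \cite{tanchen}, and mean-field rates are
given in \cite{ekren,affine}. For a single Kalman update of independent
particles, an effective dimension can replace $n$ \cite{ghattas}. Here the
particles interact over an unbounded number of iterations, and the prior need
not be Gaussian or log-concave.

\section{Method}

An ensemble is an $n\times J$ matrix $X$ with columns $x^{(j)}$. Let
$\sP=I_J-\mathbf 1\mathbf 1^\top/J$, and let $C(X)=X\sP X^\top/J$ be the
ensemble covariance. The columns of $X^{(0)}$ are independent with law
$\tilde\mu_0$. Iteration $k$ maps $X^{(k)}$ to $Z^{(k)}$
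(Sec.~\ref{sec:lik}) and then to $X^{(k+1)}$ (Sec.~\ref{sec:prior}).
Sec.~\ref{sec:theory} states the guarantees.

\subsection{Derivative-free likelihood step with a finite ensemble}
\label{sec:lik}

Given $X=X^{(k)}$, we run the dynamics of \texttt{Blade(main)} from
\cite{blade}:
\begin{equation}\label{eq:blade}
 \df Z_t=-C_t\bigl[\hat F_t+\rho^{-2}(Z_t-X)\bigr]\df t
 +\tfrac{n+1}{J}Z_t\sP\,\df t+\sqrt{2/J}\,Z_t\sP\,\df W_t,
 \qquad Z_0=X+\rho\,\Xi,
\end{equation}
and set $Z^{(k)}=Z_{t^\dagger}$. Here $C_t=C(Z_t)$, $W$ is a $J\times J$
Brownian motion, and $\Xi$ is a standard Gaussian matrix. Column $j$ of the
gradient surrogate $\hat F_t$ is
$A_t^\top\nabla\varphi(\cG(z_t^{(j)})-y)$, where $A_t$ is the least-squares
slope of $\cG$ over the ensemble. Our proofs allow any progressively measurable
surrogate.

The starting point is our one change to the likelihood step. Zheng et al.\ start
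from $Z_0=X$, and their implementation adds Gaussian noise through a separate
resampling heuristic. We add noise of size $\rho$ at the start. Some noise is
needed when $J\le n$: without it the particles stay in the affine hull of $X$,
so their conditional law is singular with respect to $\pi^{Z|X}$.

\subsection{Prior step via denoising diffusion}\label{sec:prior}

Each column of $Z^{(k)}$ independently follows Eq.~\eqref{eq:reverse} with
$s_\theta$ in place of the exact score. We assume that this equation has a
solution on $[0,\rho^2]$. Write $X^{(k)}_u$ for the ensemble at time $u$, so
that $X^{(k+1)}=X^{(k)}_{\rho^2}$. Let $\tilde\mu_{k,u}$ and $\tilde\mu_k$ be
the laws of a uniformly chosen particle of $X^{(k)}_u$ and $X^{(k)}$.

\subsection{Theoretical analysis}\label{sec:theory}

As in \cite{blade}, time is continuous and $\rho$ is fixed. The error $\esc$
bounds the mean squared score error, and $\emo$ bounds the mean squared
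surrogate error in the $C_t$-weighted norm (Assumptions~\ref{as:score}
and~\ref{as:model}). We write $\lambda_i(C)$ for the $i$-th largest eigenvalue,
with $\lambda_i(C)=0$ for $i>n$. The symbol $\lesssim$ hides a universal
constant. Further notation is in Appendix~\ref{sec:notation}.

\begin{assumption}[Likelihood]\label{as:lik}
The potential $f$ is smooth. For some $\ell>0$ and some matrix $S$ with
Frobenius norm $L$,
\[
 |\nabla f(z)|\le\ell,\qquad|\nabla f(z)-\nabla f(z')|\le|S(z-z')|
 \qquad\text{for all }z,z'.
\]
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The potential $g$ is $C^2$, and for some $\Lambda\ge0$ we have
$\nabla f(z)^\top\nabla^2g(x)\nabla f(z)\le\Lambda$ for all $x,z$.
\end{assumption}

Set $\kappa=\Lambda+L\ell^2+\ell^4$ and $\lambda=\rho^2/t^\dagger$. The user
chooses $\lambda$ through the horizon. Both theorems use the error function
\begin{equation}\label{eq:B}
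 \cB(a,b)=\esc+\frac{\emo}{\lambda}+\kappa(\lambda+a)
 +\frac{\rho^2}{\lambda}
 \Bigl[\Bigl(1+\frac nJ\Bigr)\ell^2+(\lambda+b)L^2\Bigr].
\end{equation}

\begin{theorem}[Convergence with a finite ensemble]\label{thm:main}
Let $n\ge1$, $J\ge8$, $t^\dagger>0$ and $\rho\ell\le1$. Suppose that
Assumptions~\ref{as:lik}, \ref{as:prior}, \ref{as:score} and~\ref{as:model}
hold, and put
\[
 \lmed=\max_{k<K}\EE\,\lambda_{\lfloor J/2\rfloor}\bigl(C(X^{(k)})\bigr),
 \qquad
 \lmax=\max_{k<K}\EE\,\lambda_1\bigl(C(X^{(k)})\bigr).
\]
Then
\begin{equation}\label{eq:main}
 \frac1{K\rho^2}\sum_{k=0}^{K-1}\int_0^{\rho^2}
 \FI(\tilde\mu_{k,u}\|\pi_u)\,\df u
 \;\lesssim\;\frac{\KL(\tilde\mu_0\|\pi^X)+\rho^2\ell^2}{K\rho^2}
 +\cB(\lmed,\lmax).
\end{equation}
Without Assumption~\ref{as:prior}, the same bound holds with
$\kappa(\lambda+\lmed)$ replaced by
$\ell^2\max_{k<K}\EE\exp\bigl(-2\lambda_n(C(X^{(k)}))/\lambda\bigr)$.
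\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\begin{remark}
Eq.~\eqref{eq:main} uses only \emph{upper} bounds on the covariance. If the
particles have total variance at most $R^2$, then $\lmax\le R^2$ and
$\lmed\le3R^2/J$. If $J\ge2n+2$, then $\lmed=0$. The dimension appears only in
the last term of Eq.~\eqref{eq:B}, which vanishes as $\rho\to0$ at fixed
$\lambda$. Take $\lambda=\sqrt{\emo/\kappa}$ (or $\lambda$ small if $\emo=0$),
then $\rho$ small, then $K$ large. The error that remains is of order
\[
 \esc+\sqrt{\kappa\,\emo}+\kappa R^2/J .
\]
Thus $J\asymp\kappa R^2/\varepsilon$ particles keep the ensemble error below
$\varepsilon$ in every dimension. The number of iterations required by the
bound grows linearly in $1+n/J$.

\textbf{Scope of the assumptions.}
Let the prior be any mixture of Gaussians with a common covariance $\Sigma_0$,
so that $\nabla^2g\preceq\Sigma_0^{-1}$. Let $f(z)=f_0(Tz)$, where $f_0$ is
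smooth with bounded gradient and Hessian. Then $\ell$, $L$ and $\Lambda$ are
bounded in terms of those two bounds, $\tr\Sigma_0$ and
$\|T\Sigma_0^{-1/2}\|$, with no dependence on $n$. This describes a smoothing
observation of a random field. With Gaussian noise, Assumption~\ref{as:lik}
holds when $\cG$ is smooth and bounded together with its first two derivatives.
For affine $\cG$ it holds when $\varphi$ is a smoothed Huber loss, but not when
$\varphi$ is quadratic.

\textbf{Why few particles suffice.}
Up to small errors, the likelihood step applies the filter
$I-e^{-C(X)/\lambda}$ to the gradient (Lemma~\ref{lem:lik}). It therefore loses
the part of the gradient that the ensemble does not resolve. For an ensemble to
miss a given direction, about $J/2$ of its coordinates along that direction
must be small at once. By Hardy's inequality this costs Fisher information,
however the particles are correlated (Lemma~\ref{lem:span}). The prior step
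dissipates entropy at a rate given by that same Fisher information, so the loss
can be absorbed in the entropy balance.

\textbf{Comparison to prior work.}
To our knowledge, Theorem~\ref{thm:main} is the first convergence rate for the
\Blade{} dynamics with finitely many particles. Its last assertion recovers the
term $\emo/\lambda^*$ of Eq.~\eqref{eq:old}, up to a logarithm, when the
covariance is at least $\lambda^*I$ with high probability. The theorem does not
formally contain Eq.~\eqref{eq:old}. It uses Assumption~\ref{as:lik}, the
condition $\rho\ell\le1$ and the noised start, and it averages over the prior
steps only. It also puts the law of the algorithm first in each divergence, as
in \cite{bala,sun}, and measures errors under that law. This order lets a bound
for the ensemble pass to a single particle.
\end{remark}

A small Fisher divergence does not determine the weights of distant modes. The
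next result gives a global guarantee under isoperimetry, and it replaces the
ensemble eigenvalues by those of the target.

\begin{theorem}[Last iterate]\label{thm:last}
In the setting of Theorem~\ref{thm:main}, suppose that
$\KL(\cdot\|\pi^{XZ})\le\frac{C_\pi}{2}\FI(\cdot\|\pi^{XZ})$ for some
$C_\pi\ge\rho^2$. Let $\Sigma$ be the covariance of $\pi^X$, and let
$\tau_J=\sum_{i>J/4}\lambda_i(\Sigma)$. There is a universal $c_0>0$ such that,
if $(\kappa/J+t^\dagger L^2)C_\pi^2\le c_0$, then
\[
 \KL(\tilde\mu_K\|\pi^X)\lesssim
 e^{-K\rho^2/(32C_\pi)}\bigl[\KL(\tilde\mu_0\|\pi^X)+\rho^2\ell^2\bigr]
 +C_\pi\,\cB(\tau_J/J,\tr\Sigma).
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. For example, if
$\lambda_i(\Sigma)=O(i^{-a})$ with $a>1$, the ensemble error $\kappa\tau_J/J$
is $O(J^{-a})$.

\section{A Gaussian test case}\label{sec:gauss}

A Gaussian prior with a linear potential shows that the error terms are sharp
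within the class of problems and surrogates covered by Theorem~\ref{thm:main}.
Let $p=\cN(0,sI)$ and $f(z)=w^\top z$, where $|w|=\ell$ and $s\ell^2\le1$. Then
$L=0$ and $\kappa\le2\ell^2/s$. Use the exact score and $\tilde\mu_0=\pi^X$.

\begin{proposition}[Lower bounds]\label{prop:lower}
As $K\to\infty$, the lower limit of the left side of Eq.~\eqref{eq:main} is at
least $\ell^2/4$ in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item The gradient is exact and $n=4J$. Here $\ell^2/4\ge\kappa\lmed/72$, and
$\rho$ and $t^\dagger$ are arbitrary.
\item The gradient is exact and $\rho^2\le s=\lambda/4$. Here
$\ell^2/4\ge\kappa\lambda/32$.
\item The surrogate is zero and $\rho^2\le s$. Here one can take
$\emo=2s\ell^2$, and $\ell^2/4\ge\sqrt{\kappa\,\emo}/8$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:proofs}. In case (a) the lower bound is also
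at least $\kappa\tr\Sigma/(32J)$. Hence the rate $1/J$ cannot be improved in
terms of $\kappa$ and the total variance alone.

\section{Conclusion}

The \Blade{} dynamics can approach its target with far fewer particles than
dimensions, even though each likelihood step is confined to a subspace. The
prior step keeps that subspace aligned with the likelihood gradients. The
remaining error is governed by the median eigenvalue of the ensemble
covariance, which can be monitored during a run.

The analysis is limited to continuous time, a fixed coupling with
$\rho\ell\le1$, and a stochastic prior step. We have not optimized the
universal constants, and we do not claim that the last term of
Eq.~\eqref{eq:B} is sharp. Annealing from large $\rho$ and unbounded likelihood
gradients are not covered.

\appendix
\section{Theory}
\subsection{Notation}\label{sec:notation}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or
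Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and
$|v|_C^2=v^\top Cv$. With $r=\df\mu/\df\nu$,
\[
 \KL(\mu\|\nu)=\EE_\mu\log r,\qquad \FI(\mu\|\nu)=\EE_\mu|\nabla\log r|^2 .
\]
Both are convex in $\mu$, and both are superadditive over the marginals when
$\nu$ is a product. So the divergence of a uniformly chosen particle from $\pi$
is at most $1/J$ times that of the ensemble from $\pi^{\otimes J}$.

Let $F(Z)$ be the matrix with columns $\nabla f(z^{(j)})$, and let
$\Pi_X=\bigotimes_j\pi^{Z|X=x^{(j)}}$. The unresolved part of the gradient is
measured by
\begin{equation}\label{eq:Psi}
 \Psi(X)=\frac\lambda J\sum_{j=1}^J
 \nabla f(x^{(j)})^\top\bigl(C(X)+\lambda I\bigr)^{-1}\nabla f(x^{(j)})
 \le\ell^2 .
\end{equation}
For any two ensembles,
\begin{equation}\label{eq:cov}
 C(Z)\preceq2C(X)+\tfrac2J\|Z-X\|^2I .
\end{equation}

We use two standard tools. The Donsker--Varadhan inequality states that
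$\EE_\mu\phi\le\KL(\mu\|\nu)+\log\EE_\nu e^\phi$; optimizing over bounded
$\phi$ recovers $\KL$. For Girsanov's bound, let $\PP$ be the path law of an
SDE with locally Lipschitz coefficients and diffusion matrix $\sigma$. If $\QQ$
is the law of a non-explosive solution with the added drift
$\sigma\vartheta_t$, then
$\KL(\QQ\|\PP)\le\KL(\QQ_0\|\PP_0)+\frac12\EE\int|\vartheta_t|^2\df t$.

\subsection{Proofs}\label{sec:proofs}

\begin{assumption}\label{as:score}
For every $k<K$,
\[
 \frac1{\rho^2}\int_0^{\rho^2}\EE_{\tilde\mu_{k,u}}
 \bigl|s_\theta(\cdot,\rho^2-u)-\nabla\log p_{\rho^2-u}\bigr|^2\,\df u
 \le\esc<\infty .
\]
\end{assumption}

\begin{assumption}\label{as:model}
In each of the $K$ likelihood steps,
\[
 \frac1{t^\dagger}\int_0^{t^\dagger}\EE\,e_t\,\df t\le\emo<\infty,
 \qquad
 e_t=\frac1J\sum_{j=1}^J\bigl|\hat F_t^{(j)}-\nabla f(z_t^{(j)})\bigr|_{C_t}^2 .
\]
\end{assumption}

\begin{remark}
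These are the two errors of \cite{blade}, evaluated along the finite-particle
algorithm. The weighted norm ignores the null space of $C_t$, and $e_t=0$ for
affine $\cG$ at every ensemble size. So $\emo$ does not hide the effect of rank
deficiency.
\end{remark}

\begin{lemma}[Gaussian comparisons]\label{lem:gauss}
Let $\gamma=\cN(m,vI)$ on $\RR^{n\times J}$ with $v\le\rho^2$. Let $\psi$ be
Lipschitz and $\gamma^\psi\propto e^{-\psi}\gamma$. For every law $Q$:
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\KL(Q\|\gamma)\le2\KL(Q\|\gamma^\psi)+2v\operatorname{Lip}(\psi)^2$.
\item $\KL(Q\|\gamma^\psi)\le2\KL(Q\|\gamma)
+2\log\EE_\gamma e^{2v|\nabla\psi|^2}$.
\item A draw from $Q$ can be written as $m+\sqrt v\,\Xi+\Delta$, with $\Xi$
standard Gaussian and $\EE|\Delta|^2\le2v\KL(Q\|\gamma)$.
\item If $U=\sqrt v\,\Xi+\Delta$ with $\EE|\Delta|^2\le a\rho^2J$ and $a\ge1$,
then $\EE\|U\|^2\lesssim a\rho^2(n+J)$ and $\EE|SU|^2\lesssim a\rho^2L^2J$.
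\end{enumerate}
\end{lemma}

\begin{proof}
Donsker--Varadhan, applied to $\log(\df\mu_1/\df\mu_2)$, gives
\[
 \KL(Q\|\mu_2)\le2\KL(Q\|\mu_1)+\log\EE_{\mu_1}\frac{\df\mu_1}{\df\mu_2}.
\]
Assume $\EE_\gamma\psi=0$. For (a), the last term is
$\log\EE_\gamma e^{-2\psi}-2\log\EE_\gamma e^{-\psi}$. It is at most
$2v\operatorname{Lip}(\psi)^2$ by Gaussian concentration and Jensen's
inequality. For (b), it is
$\log\EE_\gamma e^{\psi}+\log\EE_\gamma e^{-\psi}$, and the Maurey--Pisier
inequality \cite{pisier} states that
$\EE_\gamma e^{\pm\psi}\le\EE_\gamma e^{\pi^2v|\nabla\psi|^2/8}$. Part (c) is
Talagrand's transport inequality \cite{bgl}. Part (d) follows from
$\EE\|\Xi\|^2\lesssim n+J$, $\EE|S\Xi|^2=L^2J$ and $\|S\|\le L$.
\end{proof}

The next lemma is a form of Yau's relative entropy method \cite{yau}. We prove
it on path space because Eq.~\eqref{eq:blade} is degenerate.

\begin{lemma}\label{lem:yau}
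Let $\mathcal A_t$ be the generator of an SDE with smooth coefficients, and let
$\nu_t$ be positive probability densities, smooth in time and space. Put
$\omega_t=(\mathcal A_t^*\nu_t-\partial_t\nu_t)/\nu_t$. Let $\PP$ be the
possibly explosive law of the SDE started from $\nu_0$. If $\QQ$ is a law on
continuous paths with $\EE_\QQ\int_0^t|\omega_s|\,\df s<\infty$, then
\[
 \KL(\QQ_t\|\nu_t)\le\KL(\QQ\|\PP)+\EE_\QQ\int_0^t\omega_s(Z_s)\,\df s .
\]
\end{lemma}

\begin{proof}
Multiply the coefficients by a smooth compactly supported cutoff equal to one
on the ball of radius $R$. Define $\mathcal A^R$, $Z^R$ and $\omega^R$ from the
new coefficients. For $0\le\phi\in C_c^\infty$, the function
\[
 \chi(s,z)=\EE_{s,z}\Bigl[\phi(Z_t^R)\,e^{-\int_s^t\omega^R}\Bigr]
\]
is smooth and compactly supported. It solves
$\partial_s\chi+\mathcal A_s^R\chi=\omega_s^R\chi$, so $\int\chi\,\nu_s$ is
constant in $s$. Keep only the paths that stay in the ball and let
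$R\to\infty$. This gives
\[
 \EE_\PP\Bigl[\phi(Z_t)\,e^{-\int_0^t\omega};\ \text{no explosion}\Bigr]
 \le\int\phi\,\nu_t .
\]
As an inequality between measures, it extends to all Borel $\phi\ge0$. For
bounded $\zeta$, Donsker--Varadhan now gives
$\EE_\QQ[\zeta(Z_t)-\int_0^t\omega]\le\KL(\QQ\|\PP)+\log\EE_{\nu_t}e^\zeta$.
Take the supremum over $\zeta$.
\end{proof}

\begin{lemma}[Error of the likelihood step]\label{lem:lik}
Suppose that Assumption~\ref{as:lik} holds and $\rho\ell\le1$. Fix $X$, let
$Q_t$ be the law of $Z_t$ in Eq.~\eqref{eq:blade}, and suppose that
$\cE=\EE\int_0^{t^\dagger}e_t\,\df t$ is finite. Then
\[
 \frac1J\KL(Q_{t^\dagger}\|\Pi_X)\lesssim
 \cE+\frac{\rho^2}J\bigl|e^{-C(X)/\lambda}F(X)\bigr|^2
 +\rho^2t^\dagger\Bigl[\Bigl(1+\frac nJ\Bigr)\ell^2
 +\bigl(\lambda+\|C(X)\|\bigr)L^2\Bigr].
\]
The second term is at most $\rho^2\Psi(X)$.
\end{lemma}

\begin{proof}
The last claim follows from $e^{-2x}\le1/(1+x)$. Put $U=Z-X$ and let $\QQ$ be
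the path law. Completing the square in It\^o's formula bounds the drift of
$|U_t|^2$ by $\rho^2Je_t+c(1+|U_t|^2)$, where $c$ may depend on $X$ and the
parameters. By Gronwall's inequality there is no explosion, and $\EE|U_t|^2$ is
bounded on $[0,t^\dagger]$.

Recall from \cite{nr} that
$\nabla_j\cdot C(Z)=\frac{n+1}J(z^{(j)}-\bar z)$. Hence, for a smooth positive
density $\nu$, the generator with the noise of Eq.~\eqref{eq:blade} and drift
\[
 b^\nu(Z)=C(Z)\nabla\log\nu(Z)+\tfrac{n+1}JZ\sP
\]
is $\nu^{-1}\sum_j\nabla_j\cdot(\nu C\nabla_j)$. Its adjoint annihilates $\nu$.

\emph{Step 1: a rough bound.}
Apply Lemma~\ref{lem:yau} with $\nu_t\equiv\Pi_X$ and drift $b^{\Pi_X}$, for
which $\omega=0$. Girsanov's bound and Lemma~\ref{lem:gauss}(b) give
\begin{equation}\label{eq:rough}
 \KL(Q_t\|\Pi_X)\le\KL(Q_0\|\Pi_X)+\tfrac14J\cE\lesssim J(\rho^2\ell^2+\cE),
 \qquad t\le t^\dagger .
\end{equation}
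This proves the lemma if $\cE\ge\rho^2\ell^2$. Assume from now on that
$\cE<\rho^2\ell^2\le1$.

\emph{Step 2: a Gaussian approximation.}
Define
\[
 B_t=e^{-tC(X)/\rho^2}F(X),\qquad M_t=\rho^2\bigl(B_t-F(X)\bigr),\qquad
 N_t=\tfrac1J\sP X^\top B_t,
\]
and let $\nu_t=\cN(X+M_t,\rho^2I)$, so that $\nu_0=Q_0$. We have
$\dot M_t=-XN_t$, $|B_t|^2\le J\ell^2$ and $|M_t|^2\le\rho^2J$. Moreover
$|N_t|^2=-\frac{\rho^2}{2J}\frac{\df}{\df t}|B_t|^2$, so
\begin{equation}\label{eq:N}
 \Bigl(\int_0^{t^\dagger}|N_t|\,\df t\Bigr)^2\le\tfrac12t^\dagger\rho^2\ell^2 .
\end{equation}
Also $\Pi_X\propto e^{-\psi_t}\nu_t$, where
$\psi_t(Z)=\sum_jf(z^{(j)})+\rho^{-2}\langle M_t,Z\rangle$ satisfies
\begin{equation}\label{eq:psi}
 \nabla\psi_t(Z)=F(Z)-F(X)+B_t,\qquad
 \operatorname{Lip}(\psi_t)\le3\sqrt J\,\ell .
\end{equation}
Let $\cH=\sup_{t\le t^\dagger}\KL(Q_t\|\nu_t)$. By Eq.~\eqref{eq:rough} and
Lemma~\ref{lem:gauss}(a), $\cH\lesssim J$. By parts (c) and (d), for each $t$
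we can write $U_t=M_t+\rho\Xi+\Delta$ with
\begin{equation}\label{eq:mom}
 \EE|\Delta|^2\le2\rho^2\cH,\qquad\EE\|U_t\|^2\lesssim\rho^2(n+J),\qquad
 \EE|SU_t|^2\lesssim\rho^2L^2J .
\end{equation}

\emph{Step 3: the part of the drift inside the span.}
Let $\PP$ start from $\nu_0$, with the noise of Eq.~\eqref{eq:blade} and drift
$b^{\nu_t}(Z)-ZN_t$. The drift of Eq.~\eqref{eq:blade} equals
$b^{\nu_t}(Z)-C(Z)[\hat F_t-F(X)+B_t]$, and
\[
 C(Z)B_t=ZN_t+\tfrac1JZ\sP U^\top B_t .
\]
The two drifts therefore differ by $\sqrt{2/J}\,Z_t\sP\vartheta_t$, where
\[
 \vartheta_t=-\frac1{\sqrt{2J}}\,
 \sP\bigl[Z_t^\top(\hat F_t-F(X))+U_t^\top B_t\bigr].
\]
Split $\hat F_t-F(X)$ at $F(Z_t)$. Eq.~\eqref{eq:cov} and the bound
$|F(Z)-F(X)|\le\min(|SU|,2\sqrt J\ell)$ give
$|\vartheta_t|^2\lesssim Je_t+\|C(X)\|\,|SU_t|^2+\ell^2\|U_t\|^2$. By
Girsanov's bound and Eq.~\eqref{eq:mom},
\begin{equation}\label{eq:gir}
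 \KL(\QQ\|\PP)\lesssim\mathcal R:=
 J\cE+\rho^2t^\dagger\bigl[(n+J)\ell^2+J\|C(X)\|L^2\bigr].
\end{equation}

\emph{Step 4: the remaining defect.}
Put $Y=U-M_t$. The vector field $Z\mapsto ZN_t$ has divergence $n\tr N_t$, and
$\partial_t\log\nu_t=-\rho^{-2}\langle Y,XN_t\rangle$. So the defect of $\PP$
in Lemma~\ref{lem:yau} is
\[
 \omega_t=n\tr N_t-\rho^{-2}\bigl\langle Y,(Y+M_t)N_t\bigr\rangle .
\]
Substitute $Y=\rho\Xi+\Delta$. Since $\EE\Xi=0$ and
$\EE\langle\Xi,\Xi N_t\rangle=n\tr N_t$,
\begin{align*}
 \EE_\QQ\,\omega_t
 &=-\rho^{-1}\EE\bigl\langle\Delta,\Xi(N_t+N_t^\top)\bigr\rangle
   -\rho^{-2}\EE\bigl\langle\Delta,(\Delta+M_t)N_t\bigr\rangle\\
 &\lesssim|N_t|\bigl(\sqrt{n\cH}+\cH+\sqrt{J\cH}\bigr)
 \lesssim|N_t|\sqrt{(n+J)\cH}.
\end{align*}
Lemma~\ref{lem:yau} and Eqs.~\eqref{eq:N} and~\eqref{eq:gir} now give
$\cH\lesssim\mathcal R+\sqrt{\mathcal R\cH}$. As $\cH$ is finite,
$\cH\lesssim\mathcal R$.

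\emph{Step 5: return to $\Pi_X$.}
Under $\nu_{t^\dagger}$, the variables
$\rho^2|\nabla f(z^{(j)})-\nabla f(x^{(j)})|^2$ are independent and at most
$4$. By Lemma~\ref{lem:gauss}(d), their means sum to $O(J\rho^4L^2)$. Since
$e^x-1\lesssim x$ on $[0,16]$, Eq.~\eqref{eq:psi} gives
\[
 \log\EE_{\nu_{t^\dagger}}e^{2\rho^2|\nabla\psi_{t^\dagger}|^2}
 \lesssim\rho^2|B_{t^\dagger}|^2+J\rho^4L^2 .
\]
Apply Lemma~\ref{lem:gauss}(b) and use $\rho^2=\lambda t^\dagger$.
\end{proof}

The next lemma replaces the eigenvalue assumption of \cite{blade}. Isolating
one direction by the Sherman--Morrison formula and splitting the Gram spectrum
are familiar from regression with independent samples \cite{bllt}. Here Hardy's
inequality takes the place of independence.

\begin{lemma}[An ensemble resolves smooth directions]\label{lem:span}
Let $J\ge8$ and $|\nabla f|\le\ell$. Let $\pi=e^{-V}$ be a probability density
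with $V\in C^2$ and $\nabla f(z)^\top\nabla^2V(x)\nabla f(z)\le\Lambda'$ for
all $x,z$, where $\Lambda'\ge0$. For every law $\mu$ on $\RR^{n\times J}$ and
every $\varepsilon>0$,
\[
 \EE_\mu\Psi\le\frac\varepsilon J\,\FI(\mu\|\pi^{\otimes J})
 +c\Bigl(\Lambda'+\frac{\ell^4}\varepsilon\Bigr)
 \Bigl(\lambda+\EE_\mu\lambda_{\lfloor J/2\rfloor}(C(X))\Bigr),
\]
where $c$ is universal.
\end{lemma}

\begin{proof}
We may assume that the Fisher divergence is finite. Fix $j$ and condition on
$x^{(j)}$. Write $w=\nabla f(x^{(j)})$. The $j$-th term of Eq.~\eqref{eq:Psi}
vanishes if $w=0$. Otherwise it equals $|w|^2\phi/J$, where $e=w/|w|$ and
$\phi=\lambda e^\top(C(X)+\lambda I)^{-1}e\le1$.

Let $X'$ consist of the other $J-1$ particles. Let $O$ be a
$(J-1)\times(J-2)$ matrix whose columns are orthonormal and orthogonal to
$\mathbf 1$, and set $Y=X'O$. Then $YY^\top\preceq JC(X)$. Put $a=Y^\top e$ and
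$Y_\perp=(I-ee^\top)Y$, so that $Y^\top Y=aa^\top+Y_\perp^\top Y_\perp$. The
Woodbury and Sherman--Morrison formulas give
\[
 \phi\le J\lambda\,e^\top(YY^\top+J\lambda I)^{-1}e
 =1-a^\top(Y^\top Y+J\lambda I)^{-1}a
 =\frac1{1+a^\top(Y_\perp^\top Y_\perp+J\lambda I)^{-1}a}.
\]
Let $m=\lfloor J/2\rfloor$ and $d=J-1-m$. Then $d-2\ge J/8$. Let $a'\in\RR^d$
collect the coordinates of $a$ along eigenvectors number $m,\dots,J-2$ of
$Y_\perp^\top Y_\perp$, chosen measurably. We obtain
\begin{equation}\label{eq:phi}
 \phi\le\frac{J\beta}{|a'|^2},\qquad
 \beta:=\lambda+\frac{\lambda_m(Y_\perp^\top Y_\perp)}J
 \le\lambda+\lambda_m(C(X)).
\end{equation}

Condition further on $(I-ee^\top)X'$. This fixes $\beta$ and the eigenvectors,
and makes $a'$ a set of $d$ orthonormal coordinates of $X'^\top e$. Condition
also on the remaining coordinates of $X'^\top e$. Let $q$ and $e^{-\Phi}$ be
the conditional densities of $a'$ under $\mu$ and $\pi^{\otimes J}$. The
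Hessian of $\sum_iV(x^{(i)})$ in the variables $X'^\top e$ is diagonal, with
entries at most $\Lambda'/|w|^2$. Hence
$\tr\nabla^2\Phi\le d\Lambda'/|w|^2$.

For compactly supported $\chi\in H^1(\RR^d)$, Hardy's inequality and an
integration by parts give
\[
 (d-2)^2\int\frac{\chi^2}{|a'|^2}\le4\int|\nabla\chi|^2
 \le\int|2\nabla\chi+\chi\nabla\Phi|^2+2\int\chi^2\tr\nabla^2\Phi .
\]
Take $\chi$ to be $\sqrt q$ times a cutoff and remove the cutoff. This yields
\[
 |w|^2\,\EE_q|a'|^{-2}\le
 \frac{\ell^2\FI(q\|e^{-\Phi})+2d\Lambda'}{(d-2)^2}.
\]
The conditional relative score is an orthogonal projection of the full one, so
$\EE_\mu\FI(q\|e^{-\Phi})\le\FI(\mu\|\pi^{\otimes J})$. Fix $\bar\beta>0$. Use
Eq.~\eqref{eq:phi} on $\{\beta\le\bar\beta\}$, and use $\phi\le1$ with Markov's
inequality on the complement:
\[
 \EE_\mu|w|^2\phi\le
 \frac{64\bar\beta\ell^2}J\FI(\mu\|\pi^{\otimes J})
 +\Bigl(128\Lambda'+\frac{\ell^2}{\bar\beta}\Bigr)\EE_\mu\beta .
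\]
Choose $\bar\beta=\varepsilon/(64\ell^2)$ and average over $j$.
\end{proof}

We now track entropy across iterations. Let $\mu_{k,u}$ be the law of the whole
ensemble $X^{(k)}_u$, and define
\begin{gather*}
 H_k=\tfrac1J\KL\bigl(\operatorname{Law}(X^{(k)})\,\|\,(\pi^X)^{\otimes J}\bigr),
 \qquad
 \eta_k=\tfrac1J\EE\,\KL\bigl(\operatorname{Law}(Z^{(k)}|X^{(k)})\,\|\,
 \Pi_{X^{(k)}}\bigr),\\
 I_k=\frac1J\int_0^{\rho^2}\FI(\mu_{k,u}\|\pi_u^{\otimes J})\,\df u,\qquad
 \cB_k=\cB\bigl(\EE\lambda_{\lfloor J/2\rfloor}(C(X^{(k)})),\,
 \EE\lambda_1(C(X^{(k)}))\bigr).
\end{gather*}
Let $\QQ^k$ be the path law of the $k$-th prior step. Let $\PP$ be the law of
$J$ independent solutions of Eq.~\eqref{eq:reverse} started from $\pi^Z$.
Finally, let $JD_k$ be the mean KL divergence of $\QQ^k$ from $\PP$ conditional
on the endpoint $X^{(k+1)}$. We may assume that
$H_0=\KL(\tilde\mu_0\|\pi^X)$ is finite. Each $\eta_k$ is finite by
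Eq.~\eqref{eq:rough}.

The next lemma is the usual dissipation estimate \cite{vw,pnpdm}. We prove it
by time reversal, following \cite{follmer}, because we also need the
intermediate quantity $D_k$.

\begin{lemma}[Dissipation in the prior step]\label{lem:prior}
For every $k<K$,
\[
 H_{k+1}+D_k\le H_k+\eta_k+\tfrac12\rho^2\esc,\qquad
 I_k\le4D_k+2\rho^2\esc .
\]
\end{lemma}

\begin{proof}
The chain rule and data processing give
$\KL(\mu_{k,0}\|\pi_0^{\otimes J})\le J(H_k+\eta_k)$. The chain rule at the
endpoint gives $\KL(\QQ^k\|\PP)=J(H_{k+1}+D_k)$. The first claim now follows
from Girsanov's bound.

Let $b_u$ be the drift under $\PP$ and $b_u+\delta_u$ the drift under $\QQ^k$.
Under $\PP$ the reversed path has drift $\nabla\log\pi_u^{\otimes J}-b_u$. For
a smooth vector field $\phi$ compactly supported in
$(0,\rho^2)\times\RR^{n\times J}$, set
\[
 T_\phi=-\int\langle\phi,\df X_u-b_u\df u\rangle
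 -\int\Bigl(\nabla\cdot\phi+\langle\phi,\nabla\log\pi_u^{\otimes J}\rangle
 +\tfrac12|\phi|^2\Bigr)\df u .
\]
Backward and forward It\^o sums differ by $\int\nabla\cdot\phi\,\df u$. Hence
$e^{T_\phi}$ is the stochastic exponential of $\phi$ against the Brownian
motion of the reversed path, and $\EE_\PP[e^{T_\phi}\mid X_{\rho^2}]=1$.
Conditional Donsker--Varadhan gives $\EE_{\QQ^k}T_\phi\le JD_k$. Using
$\langle\phi,\delta\rangle\le\frac12|\phi|^2+\frac12|\delta|^2$, we get
\[
 \EE_{\QQ^k}\int\Bigl(-\nabla\cdot\phi
 -\langle\phi,\nabla\log\pi_u^{\otimes J}\rangle-|\phi|^2\Bigr)\df u
 \le JD_k+\tfrac12J\rho^2\esc .
\]
By the variational formula for Fisher divergence, the supremum of the left side
over $\phi$ is $JI_k/4$.
\end{proof}

\begin{lemma}[Dissipation controls the unresolved gradient]\label{lem:link}
Under the hypotheses of Theorem~\ref{thm:main}, for $\varepsilon\in(0,1]$ and
$k<K$,
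\[
 \rho^2\,\EE\Psi(X^{(k+1)})\le\varepsilon D_k+c_\varepsilon\rho^2\cB_{k+1},
\]
where $c_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Since $\Psi\le\ell^2$, the claim is immediate if
$\varepsilon D_k\ge\rho^2\ell^2$ or $\kappa\lambda\ge\ell^2$. So assume that
$D_k\le1/\varepsilon$ and $\kappa\le\ell^2/\lambda$.

Fix $u\in(0,\rho^2)$. Write $X=X^{(k+1)}$, $X_u=X^{(k)}_u$ and $U=X_u-X$. Under
$\PP$, the law of $X_u$ given $X$ is $\cN(X,(\rho^2-u)I)$ tilted by
$\prod_jh_u(x_u^{(j)})$, and $\log h_u$ is $\ell$-Lipschitz. The corresponding
law under $\QQ^k$ has mean KL divergence at most $JD_k$ from it. Parts (a), (c)
and (d) of Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:back}
 \EE\|U\|^2\le c_\varepsilon\rho^2(n+J),\qquad
 \EE|SU|^2\le c_\varepsilon\rho^2L^2J .
\end{equation}

By Eq.~\eqref{eq:cov},
$C(X_u)+\lambda I\preceq2\bigl(1+\frac{\|U\|^2}{J\lambda}\bigr)
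(C(X)+\lambda I)$. In Eq.~\eqref{eq:Psi}, first replace the gradients by those
at $X_u$, and then replace the covariance. This gives
\begin{equation}\label{eq:move}
 \Psi(X)\le4\Psi(X_u)+\frac{4\ell^2\|U\|^2}{J\lambda}+\frac2J|SU|^2 .
\end{equation}
Eq.~\eqref{eq:cov} and $\kappa\le\ell^2/\lambda$ also give
\begin{equation}\label{eq:move2}
 \kappa\,\lambda_{\lfloor J/2\rfloor}(C(X_u))
 \le2\kappa\,\lambda_{\lfloor J/2\rfloor}(C(X))
 +\frac{2\ell^2\|U\|^2}{J\lambda}.
\end{equation}

We check that Lemma~\ref{lem:span} applies to $\pi_u$. Fix $w=\nabla f(z)$. By
Assumption~\ref{as:prior}, $t\mapsto p(x+tw)e^{\Lambda t^2/2}$ is log-convex
for every $x$. Mixtures of log-convex functions are log-convex, so the same
holds with $p_{\rho^2-u}$ in place of $p$. The same argument applies to $h_u$,
because $w^\top\nabla^2f\,w\le L\ell^2$. By Eq.~\eqref{eq:piu}, we may take
$\Lambda'=\Lambda+L\ell^2$.

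Apply Lemma~\ref{lem:span} to $\mu_{k,u}$ with $\varepsilon/16$ in place of
$\varepsilon$. Insert the result in Eq.~\eqref{eq:move}, use
Eqs.~\eqref{eq:back} and~\eqref{eq:move2}, and average over $u$. We obtain
\[
 \rho^2\,\EE\Psi(X)\le\tfrac\varepsilon4I_k+c_\varepsilon\rho^2\cB_{k+1}.
\]
The bound on $I_k$ in Lemma~\ref{lem:prior} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take expectations in Lemma~\ref{lem:lik} and use $t^\dagger=\rho^2/\lambda$.
For a universal $c_1\ge1$,
\[
 \eta_k\le c_1\rho^2\bigl(\EE\Psi(X^{(k)})+\cB_k\bigr).
\]
For $k\ge1$ apply Lemma~\ref{lem:link} with $\varepsilon=1/(2c_1)$. For $k=0$
use $\Psi\le\ell^2$ and set $D_{-1}=2c_1\rho^2\ell^2$. By
Lemma~\ref{lem:prior}, there is a universal $c_2$ such that
\begin{equation}\label{eq:rec}
 H_{k+1}+D_k\le H_k+\tfrac12D_{k-1}+c_2\rho^2\cB_k,\qquad0\le k<K .
\end{equation}
Summing over $k$ gives
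\[
 \tfrac12\sum_{k<K}D_k\le H_0+c_1\rho^2\ell^2+c_2K\rho^2\,\cB(\lmed,\lmax).
\]
Now use $I_k\le4D_k+2\rho^2\esc$ and pass from the ensemble to one particle as
in Appendix~\ref{sec:notation}. This proves Eq.~\eqref{eq:main}.

For the last assertion, bound the second term of Lemma~\ref{lem:lik} by
$\rho^2\ell^2e^{-2\lambda_n(C(X))/\lambda}$ and sum Lemma~\ref{lem:prior}
directly. Neither lemma uses Assumption~\ref{as:prior}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
\emph{Contraction.}
Given its endpoints $(z,x)$, an exact path is a Brownian bridge. With
$\alpha_u=u/\rho^2$, the law $\pi_u$ is thus the image of
$\pi^{XZ}\otimes\cN(0,\rho^2I)$ under the $1$-Lipschitz map
\[
 (x,z,\xi)\mapsto\alpha_ux+(1-\alpha_u)z+\sqrt{\alpha_u(1-\alpha_u)}\,\xi .
\]
Log-Sobolev inequalities tensorize and pass to such images \cite{bgl}. Hence
$\pi^X$ and every $\pi_u^{\otimes J}$ satisfy the inequality with constant
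$C_\pi$. Girsanov's bound on $[u,\rho^2]$ then gives
\[
 H_{k+1}\le\frac{C_\pi}{2J}\FI(\mu_{k,u}\|\pi_u^{\otimes J})+\tfrac12\rho^2\esc .
\]
Average over $u$ and apply Lemma~\ref{lem:prior}. With
$\alpha=\rho^2/(8C_\pi)\le1/8$, we get
$\alpha H_{k+1}\le\frac14D_k+\rho^2\esc$. Put $V_k=H_k+\frac12D_{k-1}$. By
Eq.~\eqref{eq:rec},
\begin{equation}\label{eq:rec2}
 (1+\alpha)V_{k+1}\le H_{k+1}+D_k+\rho^2\esc\le V_k+(c_2+1)\rho^2\cB_k .
\end{equation}

\emph{Ensemble eigenvalues.}
Let $E$ be the orthogonal projector that removes the top $\lfloor J/4\rfloor$
eigendirections of $\Sigma$, and let $\bar x$ be the mean of $\pi^X$. By Ky
Fan's principle,
\[
 \bigl(\lfloor J/2\rfloor-\lfloor J/4\rfloor\bigr)
 \lambda_{\lfloor J/2\rfloor}(C(X))\le\tr\bigl(EC(X)\bigr)
 \le\frac1J\sum_j|E(x^{(j)}-\bar x)|^2 .
\]
The Otto--Villani theorem \cite{bgl} gives
$W_2^2(\tilde\mu_k,\pi^X)\le2C_\pi H_k$. So at $X=X^{(k)}$ the right side has
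mean at most $2\tau_J+4C_\pi H_k$. In the same way,
$\EE\lambda_1(C(X^{(k)}))\le2\tr\Sigma+4C_\pi H_k$. Therefore
\[
 \cB_k\lesssim\cB(\tau_J/J,\tr\Sigma)+(\kappa/J+t^\dagger L^2)\,C_\pi H_k .
\]
If $c_0$ is small enough, the last term contributes at most $\alpha V_k/2$ to
Eq.~\eqref{eq:rec2}. Since $(1+\alpha/2)/(1+\alpha)\le e^{-\alpha/4}$,
\[
 V_{k+1}\le e^{-\alpha/4}V_k+c_3\rho^2\,\cB(\tau_J/J,\tr\Sigma)
\]
for a universal $c_3$. Iterate, and use
$\KL(\tilde\mu_K\|\pi^X)\le H_K\le V_K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First consider the run with $w=0$. By Lemma~\ref{lem:yau} with $\omega=0$,
Eq.~\eqref{eq:blade} preserves $\cN(X,\rho^2I)$. So in every iteration the
columns of $X^{(k)}$ are independent $\cN(0,sI)$, and those of $Z_t$ are
independent $\cN(0,(s+\rho^2)I)$. The law of the run is rotation invariant.

A common shift of all particles does not change $Z\sP$, and the prior step is
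affine. The run with general $w$ is therefore the run with $w=0$ plus a common
random shift, and it has the same $C_t$. With the exact gradient, the shift
$m_t$ gained during a likelihood step solves $\dot m_t=-C_t(w+m_t/\rho^2)$ with
$m_0=0$. Thus
\[
 m_{t^\dagger}=-\rho^2(I-R_{t^\dagger})w,\qquad
 \dot R_t=-\rho^{-2}C_tR_t,\qquad R_0=I .
\]
We have $\|R_t\|\le1$. By rotation invariance, $\EE R_{t^\dagger}=rI$ for a
number $r$ that is the same in every iteration.

We claim that $r\ge1/2$. The centered ensemble $Z_t\sP$ evolves by right
multiplication, so the range of $C_t$ stays inside that of $C_0$. Hence
$I-R_{t^\dagger}=\rho^{-2}\int_0^{t^\dagger}C_tR_t\,\df t$ has rank less than
$J$ and norm at most $2$. In case (a) this gives $1-r\le2J/n=1/2$. In case (b),
$\tr(C_tR_t)\le\tr C_t$ gives $1-r\le(s+\rho^2)/\lambda\le1/2$. In case (c)
there is no shift, which corresponds to $r=1$.

With $v=\rho^2-u$ we have $\pi_u=\cN(-(s+v)w,(s+v)I)$. Write the mean of
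$\tilde\mu_k$ as $-s(1-r_k)w$, so that $r_0=0$. Up to time $u$, the prior step
multiplies means by $(s+v)/(s+\rho^2)$. The mean of $\tilde\mu_{k,u}$ is
therefore $-(s+v)(1-r_{k+1})w$, where
\[
 r_{k+1}=\frac{s\,r_k+\rho^2r}{s+\rho^2}\longrightarrow r .
\]
By Jensen's inequality,
\[
 \FI(\tilde\mu_{k,u}\|\pi_u)\ge
 \Bigl|\EE_{\tilde\mu_{k,u}}\nabla\log\frac{\tilde\mu_{k,u}}{\pi_u}\Bigr|^2
 =r_{k+1}^2\ell^2 ,
\]
which proves the bound $\ell^2/4$.

The remaining comparisons follow from $\kappa\le2\ell^2/s$. In case (a) we also
use $\lmed\le ns/\lfloor J/2\rfloor\le9s$. In case (c) we use
$\EE e_t=\EE|w|_{C_t}^2\le(s+\rho^2)\ell^2\le2s\ell^2$.
\end{proof}

\end{document}
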